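\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\uc}{\underline{c}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{Guarantees for Cost-optimal Sequential Testing\\ via Two Elementary Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diagnostic tests cost money and carry risk, so it is natural to order them one at a time and to stop when another result is unlikely to repay its price. Zhou et al.\ (2026) learn such a policy from retrospective records with COST-Q, a doubly robust Q-learning method. Their main guarantee is that its regret is of the order of four contrast estimation errors. We prove this theorem in a few lines: the regret is the mean of a linear form in the true contrasts, with coefficients in $\{-1,0,1\}$, and the same form is nonpositive at the estimated contrasts. The resulting bound holds for every sample, has the best possible constant $1$, involves only $L_1$ errors, and needs none of the five original assumptions. A second identity gives the supporting oracle inequalities for both stages at once, under explicit stability and boundedness conditions. These inequalities need one correction: as the sample mean shows, the realized oracle error cannot in general be replaced by its root mean square.
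\end{abstract}

\section{Introduction}

A clinician assessing a patient's risk must decide how much evidence to collect. In prostate cancer screening, for instance, a baseline score may be followed by a blood assay, a urine assay, or both, and the worth of the second assay depends on the result of the first. Learning this decision from medical records is complicated by the fact that a record contains only the tests that were actually ordered.

Methods for dynamic treatment regimes learn multistage rules by working backward from the last decision \citep{murphy2003}, and \citet{cai2025} take a related approach to test selection with complete data. \citet{zhou2026} treat incomplete records. Their method, COST-Q, estimates four contrast functions by cross-fitted doubly robust regression and acts greedily on the estimates. Their analysis culminates in a regret bound (their Theorem~3). It is preceded by one oracle inequality for each stage (Theorems~1 and~2) and by three propositions on identification, double robustness and continuation values.

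The established way to bound the regret of such a policy is to construct the optimal value functions, expand the regret by the performance-difference identity \citep{kakade2002,murphy2005}, and bound the loss at each decision by the plug-in comparison familiar from classification \citep[Theorem~2.2]{devroye1996}. \citet{cao2024} follow this route for estimated contrasts, and \citet{xie2020} combine telescoping with greediness to obtain bounds linear in Bellman errors. In those settings actions alter the distribution of the state, so a change of measure is also needed. A diagnostic test, however, only reveals part of a record that already exists, and all policies can be compared on the same patient.

For the estimation step, the closest work is the theory of pseudo-outcome regression of \citet{kennedy2023} and its $L_2$ version in \citet[Appendix~B]{rambachan2022}. From them we take the notion of a stable learner and the comparison with an oracle through the smoothed bias. The product form of that bias is the classical basis of double robustness \citep{bang2005,chernozhukov2018}.

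In this paper we reduce the analysis of COST-Q to two identities, each proved directly. The first expresses the regret through a single linear form, after which one sign check gives a stronger version of the regret theorem. No value functions, backward induction, or division into types of wrong decision are needed. The second is obtained by averaging over the clinician's choices with the patient's full record held fixed. It does the work of the three propositions in the oracle inequalities and treats both stages together. The underlying ideas are those credited above; our contribution is the shorter argument, the sharp constant, and the corrected remainder.

The supplement of \citet{zhou2026}, which contains the formal statements of their Assumptions~3--5, was not available to us. Comparisons therefore refer to their main text. This has no bearing on the regret theorem, which we prove without those assumptions. For the oracle inequalities we give our own precise versions of the conditions that the main text describes.

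\section{Method}

This section fixes notation and recalls the procedure of \citet{zhou2026}.

\subsection{Problem setup}

A patient's full record is $W=(X_0,X_1,X_2,Y)$, consisting of baseline features, two optional test results and an outcome. Throughout, $j\in\{1,2\}$ and $j^c=3-j$. The features known in the states $s=0,j,12$ are $\X_0=X_0$, $\X_j=(X_0,X_j)$ and $\X_{12}=(X_0,X_1,X_2)$, at costs $C_0=0$, $C_j=c_j$ and $C_{12}=c_1+c_2$. Stopping in state $s$ incurs the loss
\[
\Err_s=L\big(Y,m_s(\X_s)\big)+C_s,
\]
where $m_s$ is a fixed predictor, such as $\EE(Y\mid\X_s)$, and $\EE\Err_s^2<\infty$.

Let $S_1$ and $S_2$ be the first and second tests ordered by the clinician, with $0$ meaning none. The data $\cD$ consist of $n$ independent copies of $(Y,X_0,S_1,S_2)$ together with the results of the ordered tests. The propensities are $\pi^*_{j\mid0}=\Pr(S_1=j\mid\X_0)$ and $\pi^*_{j^c\mid j}=\Pr(S_2=j^c\mid\X_j,S_1=j)$.

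\begin{assumption}[Sequential missingness at random]\label{a:mar}
$S_1\indep W\mid\X_0$, and $S_2\indep W\mid(\X_j,S_1=j)$ for $j=1,2$.
\end{assumption}

We write $\|\cdot\|_q$ for the population $L_q$ norm and often omit the arguments of functions. In norms, policy values and other expectations over a new patient, fitted functions are held fixed. They are taken to be square integrable.

\subsection{Policies and contrast functions}

A policy $\bd=(d_0,d_1,d_2)$ chooses $d_0(\X_0)\in\{0,1,2\}$ and, after test $j$, chooses $d_j(\X_j)\in\{0,j^c\}$. Put $I_j=\I(d_0=j)$ and $J_j=\I(d_j=j^c)$. The expected loss in the state where the policy stops, denoted $\EE\{Q_0^{\bd}(\X_0)\}$ by Zhou et al., is
\begin{equation}\label{eq:value}
\cV(\bd)=\EE\Big[\Err_0+\sum_{j}I_j\big\{\Err_j-\Err_0+J_j(\Err_{12}-\Err_j)\big\}\Big].
\end{equation}
The four labels and their contrasts are
\begin{equation}\label{eq:labels}
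\begin{aligned}
T_{j^c\mid j}&=\Err_{12}-\Err_j, &\qquad \Delta^*_{j^c\mid j}&=\EE(T_{j^c\mid j}\mid\X_j),\\
T_{j\mid0}&=\Err_j-\Err_0+\min(0,\Delta^*_{j^c\mid j}), & \Delta^*_{j\mid0}&=\EE(T_{j\mid0}\mid\X_0).
\end{aligned}
\end{equation}
Given any four functions $\Delta=(\Delta_{j\mid0},\Delta_{j^c\mid j})_{j=1,2}$, assign to stopping the contrast $\Delta_{0\mid s}=0$. A policy is \emph{greedy} for $\Delta$ if each $d_s$ minimizes $\Delta_{a\mid s}(\X_s)$ over the available actions $a$, with ties broken in any measurable way. The optimal policy $\bd^*$ is greedy for $\Delta^*$, and the regret of $\bd$ is $\mathfrak R(\bd)=\cV(\bd)-\cV(\bd^*)$.

\subsection{The COST-Q estimator}

Split $\cD$ into a fixed number of folds $\cD_1,\dots,\cD_K$, independently of the data. Each contrast is estimated by a regression of the same form, so we fix one of the four and drop its subscript. Table~\ref{tab:stages} lists its covariate $Z$, the indicator $G$ that the patient reached the decision, the indicator $A$ that the patient reached it and received the test, and the working label $\widehat T_k$. There $\widehat\Delta^{(-k)}_{\DR,j^c\mid j}$ is the second-stage estimator computed without fold $k$.

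\begin{table}[h]
\centering
\caption{Ingredients of the stage-wise regressions.}\label{tab:stages}
\begin{tabular}{lllll}
\toprule
Stage & $Z$ & $G$ & $A$ & $\widehat T_k$\\
\midrule
Second ($j^c\mid j$) & $\X_j$ & $\I(S_1=j)$ & $G\,\I(S_2=j^c)$ & $\Err_{12}-\Err_j$\\[3pt]
First ($j\mid0$) & $\X_0$ & $1$ & $\I(S_1=j)$ & $\Err_j-\Err_0+\min\big(0,\widehat\Delta^{(-k)}_{\DR,j^c\mid j}\big)$\\
\bottomrule
\end{tabular}
\end{table}

Let $\widehat\pi_k$ and $\widehat\Delta_k$ be preliminary estimates of $\pi^*$ and $\Delta^*$ from $\cD\setminus\cD_k$. On $\{G=1\}$, the feasible and oracle pseudo-outcomes are
\begin{equation}\label{eq:pseudo}
\widehat\Phi_k=\widehat\Delta_k+\frac{A}{\widehat\pi_k}\big(\widehat T_k-\widehat\Delta_k\big),
\qquad
\Phi^*=\Delta^*+\frac{A}{\pi^*}\big(T-\Delta^*\big).
\end{equation}
For responses $U=(U_k)_{k\le K}$, let $\cL_n(U)$ be the output of the final learner when it regresses them on $Z$ among patients with $G=1$, using $U_k$ in fold $k$. The COST-Q estimator is $\widehat\Delta_{\DR}=\cL_n(\widehat\Phi)$, and its oracle counterpart is $\widetilde\Delta=\cL_n(\Phi^*)$. The learned policy $\widehat\bd$ is greedy for the four estimators $\widehat\Delta_{\DR}$.

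\section{Theoretical Analysis}

We first compare each contrast estimator with its oracle and then bound the regret. The regret bound, Theorem~\ref{t:regret}, can be read on its own. All proofs are in the Supplementary Material that follows the references.

\begin{assumption}[Positivity]\label{a:pos}
For some $\uc>0$, the four propensities and their estimates lie in $[\uc,1]$.
\end{assumption}

For the regression under study, let
\[
r_\pi=\max_k\|\widehat\pi_k-\pi^*\|_2,\qquad
r_\Delta=\max_k\|\widehat\Delta_k-\Delta^*\|_2,\qquad
\delta_n=\max_k\|G(\widehat\Phi_k-\Phi^*)\|_2 .
\]
The error inherited from the next decision is $r_+=0$ at the second stage and $r_+=\max_k\|\widehat\Delta^{(-k)}_{\DR,j^c\mid j}-\Delta^*_{j^c\mid j}\|_2$ at the first. The oracle risk $R_n^*$, assumed positive and finite, and the conditional bias $b=(b_k)_{k\le K}$ are
\[
R_n^*=\big(\EE\|\widetilde\Delta-\Delta^*\|_2^2\big)^{1/2},
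\qquad
b_k(Z)=\EE(\widehat\Phi_k-\Phi^*\mid Z,G=1).
\]
The first condition on the learner is a cross-fitted form of the $L_2$ stability of \citet{rambachan2022}. The second is discussed in Remark~\ref{r:norm}.

\begin{assumption}[Stability]\label{a:stable}
If $\delta_n=o_p(1)$, then $\|\cL_n(\widehat\Phi)-\cL_n(\Phi^*)-\cL_n(b)\|_2=o_p(R_n^*)$.
\end{assumption}

\begin{assumption}[Boundedness]\label{a:bounded}
There is a constant $B$ such that
\[
\|\cL_n(g)\|_2\le B\max_k\|g_k\|_1+o_p(R_n^*)
\]
whenever each $g_k$ is a function of $Z$ determined by $\cD\setminus\cD_k$ and $\max_k\|g_k\|_2=o_p(1)$.
\end{assumption}

Everything we need about the missing data is contained in one formula.

\begin{prop}[Bias at either stage]\label{p:bias}
Under Assumptions~\ref{a:mar} and~\ref{a:pos}, with $\rho_k=\pi^*/\widehat\pi_k$,
\begin{equation}\label{eq:bias}
b_k=(1-\rho_k)(\widehat\Delta_k-\Delta^*)+\rho_k\,\EE(\widehat T_k-T\mid Z).
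\end{equation}
In particular, $\|b_k\|_1\le(r_\pi r_\Delta+r_+)/\uc$.
\end{prop}

The first term vanishes if either preliminary estimate is correct, which is double robustness. The second carries the second-stage error back to the first stage.

\subsection{Oracle inequality for the stage-wise estimators}

\begin{theorem}[Oracle inequality at either stage]\label{t:oracle}
Suppose that Assumptions~\ref{a:mar}--\ref{a:bounded} hold and $\delta_n=o_p(1)$. With $C_{\cL}=B/\uc$,
\begin{equation}\label{eq:close}
\|\widehat\Delta_{\DR}-\widetilde\Delta\|_2\le C_{\cL}(r_\pi r_\Delta+r_+)+o_p(R_n^*).
\end{equation}
Hence, with $\xi_n=\|\widetilde\Delta-\Delta^*\|_2/R_n^*$, which satisfies $\EE\xi_n^2=1$,
\begin{equation}\label{eq:oracle}
\|\widehat\Delta_{\DR}-\Delta^*\|_2\le C_{\cL}(r_\pi r_\Delta+r_+)+\xi_nR_n^*+o_p(R_n^*).
\end{equation}
\end{theorem}

The estimator thus attains the oracle rate whenever $r_\pi r_\Delta+r_+=O_p(R_n^*)$.

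\begin{remark}[The original remainder]\label{r:remainder}
Theorems~1 and~2 of \citet{zhou2026} are the two cases of \eqref{eq:oracle} with $1$ in place of $\xi_n$. (They suppress the fold index in $r_+$. Our $C_{\cL}$ absorbs the factor $1/\uc$, and their $C_w$ can then be taken to be $1$.) Their form follows from \eqref{eq:oracle} as soon as
\begin{equation}\label{eq:conc}
\xi_n\le1+o_p(1).
\end{equation}
This condition cannot be avoided. When all nuisance functions are exact, $\widehat\Delta_{\DR}=\widetilde\Delta$, and their inequality is precisely \eqref{eq:conc}. Example~\ref{e:mean} shows that it can fail. Convergence rates are unaffected, since $\xi_n=O_p(1)$.
\end{remark}

\begin{remark}[The norm in Assumption~\ref{a:bounded}]\label{r:norm}
A product of two $L_2$ errors forces a bound in terms of the $L_1$ norm. At the second stage, take nonrandom functions $g=g^{(n)}$ tending uniformly to zero, and set
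\[
\widehat\pi_k=\pi^*+|g|^{1/2},\qquad
\widehat\Delta_k=\Delta^*+\widehat\pi_k\operatorname{sign}(g)|g|^{1/2}.
\]
If $\pi^*\le1-\uc$, as Zhou et al.\ assume, then $\widehat\pi_k\le1$ for large $n$. Moreover $\delta_n\to0$, $r_\pi r_\Delta\le\|g\|_1$, and $b_k=g$ by \eqref{eq:bias}. A stable learner that obeys their inequality for these estimates therefore satisfies $\|\cL_n(g)\|_2\le C_{\cL}\|g\|_1+O_p(R_n^*)$. If Assumption~\ref{a:bounded} is available only with $\|g_k\|_2$, our proof gives the same theorem with $L_4$ norms in $r_\pi$ and $r_\Delta$.
\end{remark}

\subsection{From contrast errors to the regret of the learned policy}

\begin{theorem}[Regret of COST-Q]\label{t:regret}
Let $\widehat\bd$ be greedy for any four functions $\widehat\Delta_{\DR}$, however they were obtained. Then
\begin{equation}\label{eq:regret}
0\le\mathfrak R(\widehat\bd)\le\sum_{j=1}^2\Big\{\|\widehat\Delta_{\DR,j\mid0}-\Delta^*_{j\mid0}\|_1+\|\widehat\Delta_{\DR,j^c\mid j}-\Delta^*_{j^c\mid j}\|_1\Big\}.
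\end{equation}
In particular, with $r_{n,a\mid s}=\|\widehat\Delta_{\DR,a\mid s}-\Delta^*_{a\mid s}\|_2$, for every sample,
\[
\mathfrak R(\widehat\bd)\le r_{n,1\mid0}+r_{n,2\mid0}+r_{n,2\mid1}+r_{n,1\mid2}.
\]
\end{theorem}

Theorem~3 of \citet{zhou2026} states that the regret is $O_p$ of this last sum under their Assumptions~1--5, so it follows in full. No assumption on the acquisition mechanism or on the learner enters Theorem~\ref{t:regret}. Such assumptions serve only to make the four errors small, as in Theorem~\ref{t:oracle}.

\section{Examples}

Theorems~\ref{t:oracle} and~\ref{t:regret} do not depend on this section. Here we exhibit learners that satisfy our conditions, show that $\xi_n$ is needed in \eqref{eq:oracle}, and show that the constant in \eqref{eq:regret} is optimal. The first result is an elementary cross-fitted variant of the stability of linear smoothers \citep{kennedy2023,rambachan2022}. Superscripts $i$ index patients.

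\begin{prop}[Linear learners]\label{p:linear}
Let $\cL_n(U)=\sum_k\sum_{i\in\cD_k}G^iU_k^i\,\ell_i$, where the functions $\ell_i$ are determined by $(G^h,G^hZ^h)_{h\le n}$. If $\Pr(\max_i\|\ell_i\|_2\le B/n)\to1$ and $\liminf_n\sqrt n\,R_n^*>0$, then Assumptions~\ref{a:stable} and~\ref{a:bounded} hold.
\end{prop}

The condition on the $\ell_i$ holds for least squares on a fixed bounded basis $\psi$ with $\Gamma=\EE\{G\psi(Z)\psi(Z)^\top\}$ nonsingular. Indeed, $\ell_i=n^{-1}\psi^\top\widehat\Gamma^{-1}\psi(Z^i)$, where the sample version $\widehat\Gamma$ converges to $\Gamma$.

\begin{example}[The factor $\xi_n$ is needed]\label{e:mean}
Let $X_0,X_1,X_2,\varepsilon$ be independent uniform signs and $Y=X_1+X_2+\varepsilon$. Use squared loss, $m_s=\EE(Y\mid\X_s)$ and $c_1=c_2=1$. Let the clinician choose uniformly among the available actions, independently of $W$. For the contrast $2\mid1$ we have $T=-2X_2\varepsilon$ and $\Delta^*=0$. Given $G=1$, the pseudo-outcome $\Phi^*=2AT$ has mean $0$ and variance $8$.

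Take least squares over constants as the learner. It averages the $N\sim\mathrm{Bin}(n,1/3)$ responses with $G=1$, and we let it return $0$ if $N=0$. By Hoeffding's inequality for $N$,
\[
(R_n^*)^2=8\,\EE(N^{-1};N\ge1)\sim24/n,
\]
so Proposition~\ref{p:linear} applies with $B=4$. By the central limit theorem, $\xi_n$ converges in distribution to $|\mathcal N(0,1)|$. Now use any preliminary estimates satisfying Assumption~\ref{a:pos} with $\delta_n=o_p(1)$ and $r_\pi r_\Delta=o_p(n^{-1/2})$, for example the true functions. Then \eqref{eq:close} gives
\[
\Pr\big(\|\widehat\Delta_{\DR}-\Delta^*\|_2>2R_n^*\big)\longrightarrow\Pr\big(|\mathcal N(0,1)|>2\big)>0.04 .
\]
With $1$ in place of $\xi_n$, inequality \eqref{eq:oracle} would make this limit zero.
\end{example}

\begin{example}[The constant $1$ is optimal]\label{e:sharp}
Let $(X_1,X_2)$ be independent of $(X_0,Y)$, with $m_s=\EE(Y\mid\X_s)$ and $c_1,c_2>0$. Then $\Err_s=\Err_0+C_s$, so $\Delta^*_{j\mid0}=c_j$ and $\Delta^*_{j^c\mid j}=c_{j^c}$, and $\bd^*$ orders no test. Estimate $\Delta^*_{1\mid0}$ and $\Delta^*_{2\mid1}$ by $-\eta<0$ and the other two contrasts exactly. The greedy policy orders both tests and has regret $c_1+c_2$. The bound \eqref{eq:regret} equals $c_1+c_2+2\eta$, and $\eta$ may be arbitrarily small.
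\end{example}

\section{Discussion and Conclusion}

Both identities come from holding the patient's full record fixed. The loss of every policy is then an explicit function of that record, and the clinician's choices are random indicators with known conditional means. The first fact gives the regret theorem, which turns out to be a deterministic property of greedy policies. The second gives identification, double robustness and error propagation in one calculation.

The oracle inequality retains some limitations. As in the original theory, the predictors $m_s$ are treated as fixed, and stability and boundedness are hypotheses on the learner. We have verified them only for the linear learners of Proposition~\ref{p:linear} and make no claim for neural networks. We have also not revisited the margin-based corollaries of \citet{zhou2026}. Since Theorem~\ref{t:regret} applies to arbitrary estimates, any improved analysis of the contrast estimators transfers directly to the learned policy.

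\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proof of Proposition~\ref{p:bias}}

Let $p=1$ at the first stage and $p=\pi^*_{j\mid0}(\X_0)$ at the second. In both cases $p$ is a function of $Z$ with $p\ge\uc$, and Assumption~\ref{a:mar} gives $\EE(G\mid W)=p$ and $\EE(A\mid W)=p\pi^*$. Since $GA=A$, and since $Z$ and $\widehat T_k$ are functions of $W$,
\[
\EE(G\widehat\Phi_k\mid W)=p\,\big\{(1-\rho_k)\widehat\Delta_k+\rho_k\widehat T_k\big\},
\qquad
\EE(G\Phi^*\mid W)=p\,T .
\]
Subtract, condition on $Z$, and divide by $\EE(G\mid Z)=p$. As $\EE(T\mid Z)=\Delta^*$, the result is \eqref{eq:bias}.

Next, $|1-\rho_k|\le|\widehat\pi_k-\pi^*|/\uc$ and $\rho_k\le1/\uc$. Also $\|\widehat T_k-T\|_2\le r_+$, because $x\mapsto\min(0,x)$ is $1$-Lipschitz. The Cauchy--Schwarz inequality for the first term of \eqref{eq:bias} and Jensen's inequality for the second give the bound on $\|b_k\|_1$. They also give the same bound on $\|b_k\|_2$ when $r_\pi$ and $r_\Delta$ are $L_4$ errors, as used in Remark~\ref{r:norm}. \qed

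\subsection{Proof of Theorem~\ref{t:oracle}}

By Jensen's inequality, $\uc\,\|b_k\|_2^2\le\EE(p\,b_k^2)\le\delta_n^2=o_p(1)$, so Assumption~\ref{a:bounded} applies to $b$. Stability, boundedness and Proposition~\ref{p:bias} give
\[
\|\widehat\Delta_{\DR}-\widetilde\Delta\|_2
\le\|\cL_n(b)\|_2+o_p(R_n^*)
\le\frac{B}{\uc}\,(r_\pi r_\Delta+r_+)+o_p(R_n^*).
\]
This is \eqref{eq:close}, and the triangle inequality gives \eqref{eq:oracle}. \qed

\subsection{Proof of Theorem~\ref{t:regret}}

Write $I_j^*,J_j^*$ and $\widehat I_j,\widehat J_j$ for the indicators of $\bd^*$ and $\widehat\bd$. Since $\min(0,\Delta^*_{j^c\mid j})=J_j^*\Delta^*_{j^c\mid j}$, the expression in braces in \eqref{eq:value} equals $T_{j\mid0}+J_jT_{j^c\mid j}-J_j^*\Delta^*_{j^c\mid j}$. Now $I_j$ is a function of $\X_0$ and $I_jJ_j$ is a function of $\X_j$, so each label may be replaced by its conditional mean:
\[
\cV(\bd)=\EE\Err_0+\EE\sum_jI_j\big\{\Delta^*_{j\mid0}+(J_j-J_j^*)\Delta^*_{j^c\mid j}\big\}.
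\]
Therefore $\mathfrak R(\widehat\bd)=\EE\Lambda(\Delta^*)$, where $\Lambda$ is the linear form
\[
\Lambda(\Delta)=\sum_j(\widehat I_j-I_j^*)\Delta_{j\mid0}+\sum_j\widehat I_j\,(\widehat J_j-J_j^*)\Delta_{j^c\mid j}.
\]
The first sum, and each term $(\widehat J_j-J_j^*)\Delta_{j^c\mid j}$, is the $\Delta$-contrast of the action chosen by $\widehat\bd$ minus that of the action chosen by $\bd^*$. Greediness of the two policies thus gives $\Lambda(\widehat\Delta_{\DR})\le0\le\Lambda(\Delta^*)$ pointwise, and so
\[
0\le\mathfrak R(\widehat\bd)\le\EE\Lambda(\Delta^*-\widehat\Delta_{\DR}).
\]
The four coefficients of $\Lambda$ lie in $\{-1,0,1\}$, which proves \eqref{eq:regret}. The last assertion follows from $\|\cdot\|_1\le\|\cdot\|_2$. \qed

\subsection{Proof of Proposition~\ref{p:linear}}

Let $H$ be the event $\{\max_i\|\ell_i\|_2\le B/n\}$. For $i\in\cD_k$ put $\zeta_i=G^i\{\widehat\Phi_k^i-\Phi^{*i}-b_k(Z^i)\}$. By linearity, the function in Assumption~\ref{a:stable} is $\sum_k\sum_{i\in\cD_k}\zeta_i\ell_i$. Conditioning on $\cD\setminus\cD_k$ and on all pairs $(G^h,G^hZ^h)$ fixes $H$ and the $\ell_i$, and leaves the $\zeta_i$, $i\in\cD_k$, independent with mean zero. Hence
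\[
\EE\Big[\I_H\Big\|\sum_{i\in\cD_k}\zeta_i\ell_i\Big\|_2^2\Bigm|\cD\setminus\cD_k\Big]
\le\frac{B^2}{n^2}\sum_{i\in\cD_k}\EE(\zeta_i^2\mid\cD\setminus\cD_k)
\le\frac{B^2\delta_n^2}{n}.
\]
If $\delta_n=o_p(1)$, the conditional Markov inequality shows that each of the $K$ inner sums has norm $o_p(n^{-1/2})$, and hence $o_p(R_n^*)$. This is Assumption~\ref{a:stable}.

For Assumption~\ref{a:bounded}, on $H$ we have $\|\cL_n(g)\|_2\le(B/n)\sum_k\sum_{i\in\cD_k}G^i|g_k(Z^i)|$. Given $\cD\setminus\cD_k$, the $k$th inner sum has mean at most $|\cD_k|\,\|g_k\|_1$ and variance at most $n\|g_k\|_2^2=o_p(n)$. The conditional Chebyshev inequality yields $\|\cL_n(g)\|_2\le B\max_k\|g_k\|_1+o_p(n^{-1/2})$, as required. \qed

\end{document}
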